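# Triangular Simultaneous Equations without the Order Condition: Convergence Rates for General Instrument Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate theorem of Newey, Powell and Vella (1999) for the additive triangular model requires as many continuous excluded instruments as endogenous variables. We derive a mean-square rate that allows any distribution of the excluded instruments. We assume a bounded and aperiodic reduced form, and a first-stage disturbance whose conditional density is bounded above and, on a suitable set, below. The rate is determined by the characteristic function of the reduced form and by the first-stage error.

For continuous instruments on a box and a Lipschitz reduced form, the Newey–Powell–Vella rate holds whenever the reduced form has a nonsingular mean conditional variance. One instrument can then serve any number $p$ of endogenous variables.

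With no covariates, a root-$n$ first stage and a disturbance of wide enough support, our rate is minimax over Sobolev classes of order $s\ge2$, $s>p/2$. In that setting a discrete instrument needs $p+4$ values to deliver the rate of ordinary regression, and $p+4$ values suffice for almost every reduced form.

**Keywords:** Control Functions, Order Condition, Discrete Instruments, Minimax Rates.

## 1. Introduction

Instruments are often few, and they often take few values. This paper asks how well a nonparametric structural function can be estimated in that situation. The model is that of Newey, Powell and Vella (1999, henceforth NPV):

$$y=g_0(x,z_1)+\varepsilon,\quad x=\Pi_0(z)+u,\qquad E[\varepsilon|u,z]=E[\varepsilon|u],\quad E[u|z]=0. \tag{1.1}$$

Here $x$ has $p$ components, $z=(z_1,z_2)$ has $d_1$, and $(x,z_1)$ has $d$. The covariates $z_1$ may be absent.

Theorem 4.2 of NPV (numbered as in their 1998 working paper) yields, for well-chosen series lengths, the mean-square error

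$$O_p\big(n^{-2s/(2s+d)}+n^{-2s_1/(2s_1+d_1)}\big), \tag{1.2}$$

where $s$ and $s_1$ are the smoothness orders of the two stages. It assumes that $(x,z_1,u)$ has a density bounded away from zero on a box, which forces the order condition $d_1\ge d$. It also limits the series lengths, so that (1.2) is reached only for quite smooth functions. NPV give an example, with $p=2$ and a scalar instrument, that is identified but lies outside their theorem.

We remove the order condition and the limits on series lengths. In place of the joint density condition we bound the density of $u$ given $z$ and require an aperiodic reduced form.

- Theorem 4.1 gives a rate for any distribution of $z_2$, whether continuous, singular or discrete. A single estimator attains it without knowing that distribution.
- Theorem 4.2 deduces (1.2), for every integer $s\ge1$, when $z$ is continuous on a box, $\Pi_0$ is Lipschitz and $E[\mathrm{Var}(\Pi_0(z)|z_1)]$ is nonsingular.
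- Theorem 4.3 gives a lower bound, under a support condition and a restriction on how covariates enter. It matches the upper bound over Sobolev classes with $s\ge2$ and $s>d/2$ when the first stage is root-$n$ consistent.

We do not claim optimality when the first-stage error dominates, and we do not treat inference.

The estimation theory for (1.1) has been extended by Su and Ullah (2008), Mammen, Rothe and Schienle (2012), Ozabaci, Henderson and Su (2014), Hahn, Liao and Ridder (2018) and, for weak instruments, Han (2020). Sunada (2026) obtains the optimal pointwise rate with a nonseparable first stage, for scalar $x$ and a continuous instrument. As far as we know, none of these gives a rate for a nonparametric $g_0$ with fewer continuous instruments than endogenous variables.

More is known about identification. D'Haultfœuille and Février (2015) and Torgovitsky (2015) treat discrete instruments under independence, and the former use an aperiodicity condition related to ours. Newey and Stouli (2021) instead restrict the control regression. Huang, Khalil and Yıldız (2019) and Caetano and Escanciano (2021) use covariates to make up for missing instruments. Holovchak et al. (2025) dispense with the order condition in a distributional model.

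Our estimator follows the minimax linear principle of Donoho (1994) and Armstrong and Kolesár (2018). Recovering a function from several compactly supported convolutions is a classical problem (Casey and Walnut, 1994). The role of Diophantine approximation in minimax rates was shown for periodic boxcar deconvolution by Johnstone and Raimondo (2004); see also Pensky and Sapatinas (2011). Our main new device is an inversion formula averaged over lattices drawn at random from the distribution of the instrument's shifts. It works on bounded domains, in any dimension and for any such distribution.

Section 2 treats identification, Section 3 defines the estimator, and Section 4 gives the rates. Section 5 evaluates them for discrete instruments. Proofs are in the Appendix.

## 2. Identification

With $\lambda_0(u)=E[\varepsilon|u]$, equation (1.1) gives $E[y|x,z]=g_0(x,z_1)+\lambda_0(u)$. Let $\tilde z$ be a copy of $z$ that shares $z_1$ and is independent of $z$ given $z_1$. Put
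$$\Delta=\Pi_0(z)-\Pi_0(\tilde z).$$
Moving the instrument from $z$ to $\tilde z$ with $(x,z_1)$ fixed changes $u$ by $\Delta$ and leaves $g_0$ unchanged. The data therefore reveal the increments $\lambda_0(v+\Delta)-\lambda_0(v)$. We estimate $g_0$ on a box $\mathcal X\subset\mathbb R^d$.

**Assumption 1:** $\Pi_0(z)$ and $z_1$ are bounded. The density of $z_1$ and the conditional density of $u$ given $z$ exist and are bounded. For some $r>0$ and some compact convex $\mathcal U\subset\mathbb R^p$:

(i) the density of $u$ given $z$ is bounded away from zero on the $(2p+1)r$-neighborhood $\mathcal U^+$ of $\mathcal U$;

(ii) the sub-density of $(x,z_1)$ on the event $\{u\in\mathcal U\}$ is bounded away from zero on $\mathcal X$.

No density is required for $z_2$. The number $r$ is the largest shift that we use. If the density of $u$ given $z$ is bounded away from zero on every compact set, then $r$ is arbitrary.

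Let $R$ be a known bound on the coordinates of $\Pi_0(z)$, of $z_1$ and of the points of $\mathcal U^+$. Let $s\ge1$ be an integer. We use two classes of pairs $\theta=(g,\lambda)$, with norms taken on $[-4R,4R]^d$ and $[-4R,4R]^p$.

- In $\mathcal H_\infty$, both functions have $C^s$ norm at most one. This is the smoothness of NPV, imposed on a larger cube than their trimming set.
- In $\mathcal H_2$, used only when $s>d/2$, both have Sobolev $H^s$ norm at most one, and $\lambda$ is 1-Lipschitz.

**Assumption 2:** $(g_0,\lambda_0)$ is a constant multiple of an element of $\mathcal H$, where $\mathcal H$ is $\mathcal H_\infty$ or $\mathcal H_2$.

We measure the strength of the instruments at frequency $\xi\in\mathbb R^p$ by

$$\psi(\xi)=E\big[1(|\Delta|\le r)(1-\cos\xi\cdot\Delta)\big]. \tag{2.1}$$

When $|\Delta|\le r$ almost surely, this equals $E[\mathrm{Var}(e^{i\xi\cdot\Pi_0(z)}|z_1)]$. Call the reduced form *aperiodic* if $\psi(\xi)>0$ for all $\xi\ne0$.

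**Theorem 2.1:** *Under Assumptions 1 and 2, aperiodicity implies that $g_0$ is identified on $\mathcal X$ up to a constant. The converse holds if $z_1$ is absent and $|\Delta|\le r$ almost surely.*

A stronger property, which is a form of Cramér's condition, holds in two leading cases.

**Theorem 2.2:** *Under Assumption 1, $\inf_{|\xi|\ge1/r}\psi(\xi)>0$ and the reduced form is aperiodic in each of the following cases.*

*(a) The support of $z$ is a box, on which $z$ has a density bounded away from zero. Also, $\Pi_0$ is Lipschitz and $E[\mathrm{Var}(\Pi_0(z)|z_1)]$ is nonsingular.*

*(b) The support of $z_1$ is a box, on which its density is bounded away from zero, and $z_2$ is binary with $\Pr(z_2=1|z_1)$ bounded away from zero and one. Also, $b(z_1)=\Pi_0(z_1,1)-\Pi_0(z_1,0)$ is Lipschitz, $|b|\le r$, and $\mathrm{Var}(b(z_1))$ is nonsingular.*

In (a), $r$ may be arbitrarily small and $z_2$ may be a scalar. Examples are NPV's $\Pi_0(z)=(z,e^z)$ and, for any $p$, $\Pi_0(z)=(z,z^2,\dots,z^p)$.

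The variance condition in (a) cannot be weakened. If it fails, then $e\cdot\Pi_0(z)=m(z_1)$ for some $e\neq0$ and some function $m$. Provided $m$ is $C^s$, we can add $e\cdot x-m(z_1)$ to $g_0$ and $-e\cdot u$ to $\lambda_0$ without changing the distribution of the data.

## 3. Estimation

The first step can be any estimator with a known rate.

**Assumption 3:** The observations $(y_i,x_i,z_i)$, $i=1,\dots,n$, are i.i.d., and $\mathrm{Var}(y|x,z)$ and $\mathrm{Var}(x|z)$ are bounded. The estimator $\hat\Pi$ depends only on the $(x_i,z_i)$ and has coordinates bounded by $R$. For a known $\delta_n>0$,
$$n^{-1}\textstyle\sum_i|\hat\Pi(z_i)-\Pi_0(z_i)|^2=O_p(\delta_n^2).$$

Take NPV's series first step with $L$ terms, truncated at $R$. Under their smoothness condition on $\Pi_0$ it has $\delta_n^2=L/n+L^{-2s_1/d_1}$. This is an in-sample bound for a least squares projection, so it needs no restriction on $L$. For an instrument with finitely many values, truncated cell means give $\delta_n^2=1/n$.

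For the second step, let $\|\cdot\|$ be the $L^2(\mathcal X)$ norm, and let $g^\circ$ be $g$ minus its average over $\mathcal X$. Divide $\mathcal X$ into $2^{jd}$ congruent boxes. Let $\mathcal G_j$ consist of the functions with integral zero that are polynomials of degree less than $s$ on each box. Let $\mathcal G$ be the largest of these nested spaces with $2^{jd}\le n$.

Put $\tau_i=1(|x_i|_\infty\le2R)$ and $\hat u_i=x_i-\hat\Pi(z_i)$. Let $\hat h_\theta\in\mathbb R^n$ have entries $\tau_i[g(x_i,z_{1i})+\lambda(\hat u_i)]$. Give $\mathbb R^n$ the norm $|v|_n^2=n^{-1}\sum_iv_i^2$.

Weights $\omega_1,\dots,\omega_n\in\mathcal G$, with $\omega_i=0$ when $\tau_i=0$, define an operator $\Omega v=n^{-1}\sum_i\omega_iv_i$. Its squared Hilbert–Schmidt norm is $\|\Omega\|_{HS}^2=n^{-1}\sum_i\|\omega_i\|^2$. Let $\hat\Omega$ minimize

$$\mathcal Q(\Omega)=\sup_{\theta\in\mathcal H}\|\Omega\hat h_\theta-g^\circ\|^2+n^{-1}\|\Omega\|_{HS}^2+\delta_n^2\|\Omega\|_{op}^2, \tag{3.1}$$

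and set $\hat g=\hat\Omega(y_1,\dots,y_n)'$.

The three terms control bias, variance and first-stage error. The problem is finite dimensional, strictly convex and coercive, so the minimizer is unique. The estimator does not use $r$, $\mathcal U$ or $\psi$.

## 4. Convergence Rates

For $N\ge1$ define

$$\kappa(N)=\max\Big\{1,\sup_{1/r\le|\xi|\le N}\frac1{\psi(\xi)}\Big\},\qquad V(N)=\sup_{\Xi}\sum_{\xi\in\Xi}\frac1{\psi(\xi)}. \tag{4.1}$$

The second supremum is over subsets $\Xi$ of $\{1/r\le|\xi|\le N\}$ whose points are at least $1/r$ apart. Both quantities are finite under aperiodicity, and $V(N)\le C\kappa(N)N^p$. Put

$$\rho_n=\inf_{N\ge1}\Big\{N^{-2s}+\frac{N^d+V(N)}n\Big\},\qquad t_n=\Big(\frac{\log^3n}{n}\Big)^{\min\{1,2s/d\}}.$$

**Theorem 4.1:** *Suppose that Assumptions 1–3 hold and the reduced form is aperiodic. Then for every sequence $N=N_n\ge1$,*

$$\|\hat g-g_0^\circ\|^2=O_p\Big(N^{-2s}+\frac{N^d+V(N)}n+\kappa(N)(\delta_n^2+t_n)\Big). \tag{4.2}$$

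*If also $s>d/2$ and $\delta_n^2=O(1/n)$, then $\|\hat g-g_0^\circ\|^2=O_p(\rho_n)$. Both bounds are uniform over $(g_0,\lambda_0)\in\mathcal H$.*

Thus sampling noise is magnified by a sum over frequencies, while first-stage error is magnified only by the worst frequency. Because $(x,z_1)$ has a bounded density, these bounds also apply to NPV's demeaned mean-square error over $\mathcal X$.

**Theorem 4.2:** *Suppose that Assumptions 1–3 hold, together with (a) or (b) of Theorem 2.2. Then, for every integer $s\ge1$,*
$$\|\hat g-g_0^\circ\|^2=O_p\big(n^{-2s/(2s+d)}+\delta_n^2\big).$$
*The conclusion also holds if (a), (b) and the density conditions of Assumption 1 are replaced by NPV's condition that $(x,z_1,u)$ has a density bounded away from zero on a box $\mathcal X\times\mathcal U$.*

With a series first step this gives (1.2). For instance, take no covariates and one instrument as in (a). Then Stone's (1982) optimal rate $n^{-2s/(2s+p)}$ is attained for any $p$, as soon as $s_1\ge s/p$.

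The next result shows that $V(N)$ belongs to the problem and not just to our estimator.

**Theorem 4.3:** *Fix a distribution of $(x,z)$ that satisfies Assumption 1, is aperiodic, and has $|\Delta|\le r$ almost surely. Suppose that either $z_1$ is absent, or $\Pr(\Pi_0(z)=\pi_0(z_1)|z_1)$ is bounded away from zero for some $\pi_0\in C^{s+1}$. Let $y-g(x,z_1)-\lambda(u)$ be standard normal and independent of $(x,z)$.*

*If $s\ge2$ and $s>d/2$, there is $c>0$ such that, for all large $n$ and every estimator $\tilde g$,*
$$\sup_{\theta\in\mathcal H_2}\Pr{}_\theta\big(\|\tilde g-g^\circ\|^2\ge c\rho_n\big)\ge c.$$
*For every $s\ge1$, the same holds over $\mathcal H_\infty$ with $\rho_n/\log n$ in place of $\rho_n$. The estimator may use the distribution of $(x,z)$.*

**Corollary 4.4:** *Under the conditions of Theorem 4.3 for $\mathcal H_2$, and Assumption 3 with $\delta_n^2=O(1/n)$, the minimax rate is $\rho_n$. It is of order $n^{-2s/(2s+d)}$ if and only if $V(N)=O(N^d)$.*

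## 5. Discrete Instruments

Suppose that $z_1$ is absent and that $z$ takes $J$ values, each with positive probability. Let $\pi_1,\dots,\pi_J$ be the corresponding values of $\Pi_0$.

If these points do not lie in a hyperplane, relabel them so that $B=(\pi_2-\pi_1,\dots,\pi_{p+1}-\pi_1)$ is nonsingular. Put $m=J-p-1$. Let $A$ be the $m\times p$ matrix whose rows express the remaining differences $\pi_j-\pi_1$ in the basis $B$.

Write $\langle\cdot\rangle$ for the maximum-norm distance to the nearest integer vector. The matrix $A$ is *badly approximable* if $\langle Ak\rangle\ge c|k|^{-p/m}$ for some $c>0$ and all nonzero $k\in\mathbb Z^p$. Such matrices exist for all $m,p\ge1$ (Schmidt, 1969). Define

$$\rho_n^*=\begin{cases}n^{-s/(s+p)},&J=p+2,\\ (n/\log n)^{-2s/(2s+p)},&J=p+3,\\ n^{-2s/(2s+p)},&J\ge p+4.\end{cases}$$

**Theorem 5.1:** *Suppose that Assumptions 1–3 hold with $\mathcal H=\mathcal H_2$, $s\ge2$, $s>p/2$ and a cell-mean first step, and that $|\pi_j-\pi_k|\le r$ for all $j,k$. If $J\le p+1$ or the $\pi_j$ lie in a hyperplane, then $g_0$ is not identified. Otherwise:*

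*(a) For every $A$ for which $g_0$ is identified, the minimax rate is at least of order $\rho_n^*$.*

*(b) The minimax rate is $\rho_n^*$ if $A$ is badly approximable. When $J\ge p+4$, it is $\rho_n^*$ for almost every $A$.*

*(c) When $J$ is $p+2$ or $p+3$, it is $\rho_n^*$ up to a power of $\log n$ for almost every $A$.*

So $p+2$ values generically identify the model, but $p+4$ are needed before endogeneity stops affecting the rate. These statements concern a fixed reduced form, and their constants are not uniform in $A$.

## Appendix

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that does not depend on $n$, $N$ or $\theta$. Let $P$ be the law of $(u,z)$, and put
$$h_\theta(u,z)=\tau\,[g(x,z_1)+\lambda(u)],\qquad\tau=1(|x|_\infty\le2R).$$
We also write $h_\theta$ for the vector of its sample values. Note that $u\in\mathcal U^+$ implies $\tau=1$. In turn, $\tau=1$ implies that $u$ and $\hat u$ lie in $[-3R,3R]^p$.

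**Lemma A1:** *Suppose that Assumption 1 holds and the reduced form is aperiodic. Let $2^j\le N<2^{j+1}$. There is a linear map $S:L^2(P)\to\mathcal G_j$, which uses its argument only on $\{u\in\mathcal U^+\}$, such that*
$$\sup_{\theta\in\mathcal H}\|Sh_\theta-g^\circ\|^2\lesssim N^{-2s},\qquad\|S\|_{op}^2\lesssim\kappa(N),\qquad\|S\|_{HS}^2\lesssim N^d+V(N).$$

**Proof:** *Step 1: Increments.* Let $\mu$ be the law of $\Delta$ restricted to $\{|\Delta|\le r\}$. Define
$$(Dh)(v,\Delta)=1(v,v+\Delta\in\mathcal U^+)\,E[h(v+\Delta,\tilde z)-h(v,z)\,|\,\Delta].$$
By Jensen's inequality and Assumption 1(i),
$$\iint(Dh)^2\,dv\,d\mu\le4E\int_{\mathcal U^+}h(v,z)^2dv\lesssim E[h^2].$$
Since $v+\Delta+\Pi_0(\tilde z)=v+\Pi_0(z)$, the function $g$ cancels. Thus $Dh_\theta(v,\Delta)=\lambda(v+\Delta)-\lambda(v)$ whenever $v,v+\Delta\in\mathcal U^+$.

*Step 2: A random lattice.* By aperiodicity, the support of $\mu$ spans $\mathbb R^p$. Hence, for some $c_0>0$, the matrices $B=(\Delta_1,\dots,\Delta_p)$ with $|\det B|\ge c_0$ have positive $\mu^{\otimes p}$-measure. Let $\nu$ be $\mu^{\otimes p}$ normalized on this set. Each marginal of $\nu$ is at most $C\mu$, and $B^{-1}$ is bounded on the set. All constants below are uniform in $B$.

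Fix $B$ and a point $u_0\in\mathcal U$. Put
$$\Lambda=B\mathbb Z^p,\qquad\mathcal C=u_0+B[0,1)^p,\qquad\Lambda^*=\{k:k\cdot\Delta_l\in2\pi\mathbb Z,\ l=1,\dots,p\}.$$
Since $|\Delta_l|\le r$, distinct points of $\Lambda^*$ are at least $2\pi/r$ apart. Therefore
$$\sum_{k\in\Lambda^*,\,0<|k|\le N}1/\psi(k)\le V(N). \tag{A.1}$$

Let $\chi$ be the convolution of $1_{\mathcal C}$ with a fixed smooth probability density supported in the ball of radius $r$. Then $\sum_{\ell\in\Lambda}\chi(v+\ell)=1$ for all $v$. Also, $\chi$ is supported in the closed $(p+1)r$-neighborhood $\mathcal U'$ of $\mathcal U$. Define the $\Lambda$-periodic function
$$\bar\lambda(v)=\sum_{\ell\in\Lambda}\chi(v+\ell)\lambda(v+\ell)=\sum_{k\in\Lambda^*}c_ke^{ik\cdot v}.$$
The derivatives of $\chi$ are bounded, and the first sum has boundedly many nonzero terms at each $v$. It follows that $\sum_k|k|^{2s}|c_k|^2\lesssim1$.

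The operators in the next two steps act on $f=(F,F_1,\dots,F_p)\in L^2(dv\times\mu)\times L^2(\mathbb R^p)^p$. Call $f$ *exact* if $F=Dh_\theta$ and $F_l=F(\cdot,\Delta_l)$.

*Step 3: The nonperiodic part.* For $v\in\mathcal U'$,
$$\lambda(v)-\bar\lambda(v)=-\sum_{\ell\in\Lambda}\chi(v+\ell)[\lambda(v+\ell)-\lambda(v)]. \tag{A.2}$$
Only boundedly many $\ell$ contribute. For a contributing $\ell$, the segment from $v$ to $v+\ell$ lies in the convex set $\mathcal U'$.

Round the $B$-coordinates of $t\ell$ as $t$ runs from 0 to 1, changing one coordinate at a time. This gives a lattice path from $0$ to $\ell$ with boundedly many steps $\pm\Delta_l$, which stays within $pr$ of the segment $[0,\ell]$. Its translate by $v$ stays in $\mathcal U^+$.

Telescoping along this path writes each bracket in (A.2) as a signed sum of translates of the $F_l$. The resulting formula defines a bounded operator $G_B$ into $L^2(\mathcal U')$, with $G_Bf=\lambda-\bar\lambda$ for exact $f$.

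*Step 4: The periodic part.* For $v\in\mathcal C$ and $|\Delta|\le r$, both $v$ and $v+\Delta$ lie in $\mathcal U'$. Put
$$H(v,\Delta)=F(v,\Delta)-G_Bf(v+\Delta)+G_Bf(v),\qquad H_k(\Delta)=\frac1{|\mathcal C|}\int_{\mathcal C}H(v,\Delta)e^{-ik\cdot v}dv.$$
For nonzero $k\in\Lambda^*$ put
$$L_kf=\frac1{2\psi(k)}\int(e^{-ik\cdot\Delta}-1)H_k(\Delta)\,d\mu.$$
For exact $f$ we have $H=\bar\lambda(v+\Delta)-\bar\lambda(v)$, so $H_k=(e^{ik\cdot\Delta}-1)c_k$. Since $\int|e^{ik\cdot\Delta}-1|^2d\mu=2\psi(k)$, this gives $L_kf=c_k$.

For arbitrary $f$, the Cauchy–Schwarz inequality and Parseval's identity give
$$\sum_{k\neq0}\psi(k)|L_kf|^2\le\frac12\sum_k\int|H_k|^2d\mu\lesssim\|f\|^2. \tag{A.3}$$

Define $T_Bf=\sum_{0<|k|\le N}(L_kf)e^{ik\cdot v}$, which is real for real $f$. Boundedly many translates of $\mathcal C$ by $\Lambda$ cover $\mathcal U$, so $\|T_Bf\|^2_{L^2(\mathcal U)}\lesssim\sum_{0<|k|\le N}|L_kf|^2$. Hence (A.3) gives $\|T_B\|_{op}^2\lesssim\kappa(N)$.

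Inequality (A.3) also gives $\|L_k\|^2\lesssim1/\psi(k)$, so $\|T_B\|_{HS}^2\lesssim V(N)$ by (A.1). For exact $f$,
$$(G_B+T_B)f=\lambda-c_{k=0}-\sum_{|k|>N}c_ke^{ik\cdot v}\quad\text{on }\mathcal U,$$
and the last sum has $L^2(\mathcal U)$ norm $\lesssim N^{-s}$.

*Step 5: Averaging over lattices.* For $F\in L^2(dv\times\mu)$, let $f_B=(F,F(\cdot,\Delta_1),\dots,F(\cdot,\Delta_p))$. The bound on the marginals of $\nu$ gives $\int\|f_B\|^2d\nu\lesssim\|F\|^2$. Define maps into $L^2(\mathcal U)$ by
$$\Gamma_1F=\int G_Bf_B\,d\nu,\qquad\Gamma_2F=\int T_Bf_B\,d\nu.$$
Then $\Gamma_1$ is bounded and $\|\Gamma_2\|_{op}^2\lesssim\kappa(N)$.

The operator $\Gamma_2$ is the bounded map $F\mapsto(f_B)_B$ followed by a map whose adjoint is $e\mapsto(T_B^*e)_B$. Therefore
$$\|\Gamma_2\|_{HS}^2\lesssim\int\|T_B\|_{HS}^2\,d\nu\lesssim V(N).$$
By Step 4, $(\Gamma_1+\Gamma_2)Dh_\theta$ equals $\lambda$ plus a constant, up to an $L^2(\mathcal U)$ error $\lesssim N^{-s}$.

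*Step 6: Recovering $g$.* Let $Mh=E[h\,|\,x,z_1,u\in\mathcal U]$, restricted to $\mathcal X$. By Assumption 1(ii), $M$ is bounded from $L^2(P)$ to $L^2(\mathcal X)$. Since $u$ has a bounded density, $L^2(\mathcal U)$ embeds boundedly in $L^2(P)$. With $\mathrm{Proj}_j$ the orthogonal projection on $\mathcal G_j$, define
$$Sh=\mathrm{Proj}_j\,M\big[h-\{(\Gamma_1+\Gamma_2)Dh\}(u)\big].$$
The projection removes constants, so $\|Sh_\theta-\mathrm{Proj}_jg\|\lesssim N^{-s}$. Piecewise polynomial approximation gives $\|\mathrm{Proj}_jg-g^\circ\|\lesssim N^{-s}$.

The operator norm bound follows from Step 5. The terms of $S$ that do not involve $\Gamma_2$ form a bounded operator of rank $\lesssim N^d$, which gives the Hilbert–Schmidt bound. QED.

**Lemma A2:** *There is a linear map $\Phi:\mathbb R^n\to L^2(P)$, which depends on the $(u_i,z_i)$ and ignores entries with $\tau_i=0$, such that with probability approaching one*
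$$\|\Phi\|_{op}^2\le2,\qquad\sup_{\theta\in\mathcal H}\|\Phi h_\theta-h_\theta\|_{L^2(P)}^2\lesssim t_n.$$

**Proof:** Multiply $g$ and $\lambda$ by smooth cutoffs that equal one on $[-3R,3R]$ in each coordinate, and extend them with period $8R$. Their de la Vallée Poussin means of degree $K$ have $H^s$ norm $\lesssim1$.

The uniform error of these means is $\lesssim K^{-s}$ over $\mathcal H_\infty$, and $\lesssim K^{d/2-s}$ over either class when $s>d/2$. Take $K=n$ if $s>d/2$, and $K=\lceil t_n^{-1/(2s)}\rceil$ otherwise. In both cases the squared error is $\lesssim t_n$.

Let $\varphi$ be the vector of sines and cosines of degree at most $K$ in $(x,z_1)$ and, separately, in $u$. Multiply the entries of frequency $k$ by $\tau(1+|k|)^{-s}$. Then
$$h_\theta=\varphi'\beta_\theta+e_\theta,\qquad|\beta_\theta|\lesssim1,\qquad\sup|e_\theta|^2\lesssim t_n.$$
We have $|\varphi|^2\lesssim1$ if $s>d/2$, and $|\varphi|^2\lesssim K^{d-2s}\log n$ otherwise. In both cases $|\varphi|^2/t_n\lesssim n/\log^2n$.

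We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Let $\zeta_i\in\mathbb R^q$ be i.i.d., with $|\zeta_i|^2\le b$, $b\ge1$, and $E[\zeta\zeta']\le I$. Then, for a universal $c>0$,
$$\Pr\big(\|n^{-1}\textstyle\sum_i\zeta_i\zeta_i'-E[\zeta\zeta']\|_{op}>1/2\big)\le2qe^{-cn/b}.$$

Let $\Sigma=E[\varphi\varphi']+t_nI$ and $\hat\Sigma=n^{-1}\sum_i\varphi_i\varphi_i'+t_nI$. Apply the inequality to $\zeta=\Sigma^{-1/2}\varphi$, whose dimension is polynomial in $n$. It gives $\Sigma\le2\hat\Sigma$ with probability approaching one.

Put $\beta(v)=\hat\Sigma^{-1}n^{-1}\sum_i\varphi_iv_i$ and $\Phi v=\varphi'\beta(v)$. By the Cauchy–Schwarz inequality, $\beta(v)'\hat\Sigma\beta(v)\le|v|_n^2$, which proves the first claim. Further,
$$\beta(h_\theta)-\beta_\theta=\beta(e_\theta)-t_n\hat\Sigma^{-1}\beta_\theta.$$
The two terms on the right have squared $\hat\Sigma$-norms at most $|e_\theta|_n^2$ and $t_n|\beta_\theta|^2$. This proves the second claim. QED.

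**Proof of Theorem 2.1:** If $h_\theta=0$ almost surely, Lemma A1 gives $\|g^\circ\|\lesssim N^{-s}$ for every $N$. Apply this to a multiple of the difference of two observationally equivalent pairs.

Conversely, suppose that $\psi(\xi)=0$ for some $\xi\ne0$. Then $\xi\cdot\Pi_0(z)$ equals a constant $a$ modulo $2\pi$. Hence $\cos(\xi\cdot x-a)-\cos(\xi\cdot u)=0$, and $g_0$ is not identified. QED.

**Proof of Theorem 2.2:** Consider (a). Partition the support of $z_2$ into finitely many boxes $\mathcal B$, small enough that $\Pi_0(z_1,\cdot)$ varies by at most $r$ on each. Then
$$\psi(\xi)\gtrsim\sum_{\mathcal B}\int\!\!\int_{\mathcal B}\!\int_{\mathcal B}\big|e^{i\xi\cdot\Pi_0(z_1,z_2)}-e^{i\xi\cdot\Pi_0(z_1,\tilde z_2)}\big|^2dz_2\,d\tilde z_2\,dz_1.$$

If either claim fails, there are unit vectors $e_l\to e$ and numbers $t_l\to t\in(0,\infty]$ with $\psi(t_le_l)\to0$. Along a subsequence, the inner double integrals tend to zero for almost every $z_1$.

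Fix such a $z_1$ and a box $\mathcal B$. Put $f_l=e_l\cdot\Pi_0(z_1,\cdot)$ and $f=e\cdot\Pi_0(z_1,\cdot)$. Along a further subsequence, $e^{it_lf_l}$ converges in $L^2(\mathcal B)$ to a constant $a$ with $|a|=1$.

If $t<\infty$, then $e^{itf}=a$, so the continuous function $f$ is constant on $\mathcal B$. If $t=\infty$, then for any smooth $\phi$ supported inside $\mathcal B$,
$$a\int\phi\,\nabla f=\lim_l\int\phi\,e^{it_lf_l}\nabla f_l=-\lim_l\frac1{it_l}\int e^{it_lf_l}\nabla\phi=0.$$
Again $f$ is constant on $\mathcal B$. By continuity, $e\cdot\Pi_0$ is a function of $z_1$ alone, which contradicts nonsingularity.

In case (b), $\psi(\xi)\gtrsim\int|e^{i\xi\cdot b(z_1)}-1|^2dz_1$. The same argument applies with $f_l=e_l\cdot b$ on the support of $z_1$. QED.

**Proof of Theorem 4.1:** Let $\mathcal Q_0$ be the criterion (3.1) with $h_\theta$ in place of $\hat h_\theta$. Put
$$Z_n=1+\delta_n^{-2}n^{-1}\textstyle\sum_i|\hat u_i-u_i|^2=O_p(1).$$
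Since $\lambda$ is Lipschitz, $\sup_{\mathcal H}|\hat h_\theta-h_\theta|_n^2\lesssim\delta_n^2Z_n$. Hence $\mathcal Q(\Omega)\lesssim Z_n\mathcal Q_0(\Omega)$ for every $\Omega$.

With $\eta_i=y_i-E[y_i|x_i,z_i]$,
$$\hat g-g_0^\circ=(\hat\Omega\hat h_{\theta_0}-g_0^\circ)+\hat\Omega(h_{\theta_0}-\hat h_{\theta_0})+\hat\Omega\eta.$$
The operator $\hat\Omega$ depends only on the $(x_i,z_i)$. Given these variables, the $\eta_i$ are independent with mean zero and bounded variance. Thus, for any admissible $\Omega$, even one that depends on unknown quantities,
$$E\big[\|\hat g-g_0^\circ\|^2\,\big|\,(x_i,z_i)_{i\le n}\big]\lesssim Z_n\mathcal Q(\hat\Omega)\le Z_n\mathcal Q(\Omega)\lesssim Z_n^2\mathcal Q_0(\Omega). \tag{A.4}$$

It remains to exhibit a good $\Omega$. If $N^d>n$, the bound in (4.2) exceeds one and $\Omega=0$ suffices. Otherwise $\mathcal G_j\subset\mathcal G$, and we take $\Omega=S\Phi$. By Lemmas A1 and A2, with probability approaching one,
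$$\sup_{\mathcal H}\|\Omega h_\theta-g^\circ\|^2\lesssim N^{-2s}+\kappa(N)t_n,\quad\|\Omega\|_{HS}^2\lesssim N^d+V(N),\quad\|\Omega\|_{op}^2\lesssim\kappa(N).$$
Together with (A.4), this proves (4.2).

For the second claim, choose $N$ to attain $\rho_n$ within a factor of two. Since $S$ has finite rank, $Sh=E[\omega h]$ for a $\mathcal G$-valued function $\omega(u,z)$. This function vanishes unless $u\in\mathcal U^+$, and $E\|\omega\|^2=\|S\|_{HS}^2$.

Take $\omega_i=\omega(u_i,z_i)$. Because $\|\Omega\|_{op}\le\|\Omega\|_{HS}$ and $\delta_n^2=O(1/n)$, the last two terms of $\mathcal Q_0$ have expectation $\lesssim\|S\|_{HS}^2/n$.

As $s>d/2$, the value $h_\theta(u,z)$ is the inner product of $\theta$ in $H^s\times H^s$ with a uniformly bounded element $k(u,z)$. Therefore
$$E\sup_{\mathcal H}\|\Omega h_\theta-Sh_\theta\|^2\lesssim E\Big\|n^{-1}\sum_i\omega_i\otimes k_i-E[\omega\otimes k]\Big\|_{HS}^2\lesssim\|S\|_{HS}^2/n.$$
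Lemma A1 now gives $E\mathcal Q_0(\Omega)\lesssim\rho_n$, and (A.4) completes the proof. QED.

**Proof of Theorem 4.2:** By Theorem 2.2, $\kappa(N)\lesssim1$ and $V(N)\lesssim N^p$. Take $N=n^{1/(2s+d)}$ in (4.2), and note that $t_n=o(N^{-2s})$.

Under NPV's density condition, define instead
$$Sh=\mathrm{Proj}_j\,|\mathcal U|^{-1}\int_{\mathcal U}E[h|x,z_1,u]\,du.$$
This map is bounded, has rank $\lesssim N^d$, and satisfies $Sh_\theta=\mathrm{Proj}_jg$. So the conclusion of Lemma A1 holds with $\kappa=1$ and $V=0$. The proof of (4.2) used the density conditions only through that lemma. QED.

**Proof of Theorem 4.3:** Define $N$ by $N^{-2s}=\rho_n/3$. Since $\rho_n\to0$ and $\rho_n\gtrsim n^{-2s/(2s+d)}$, we have $N\to\infty$, $\log N\lesssim\log n$ and $nN^{-2s}\to\infty$. The definition of $\rho_n$ gives $N^d+V(N)\ge2nN^{-2s}$.

Suppose first that $N^d\ge nN^{-2s}$. Use Stone's (1982) construction: take $\lambda=0$, and let $g$ be a signed sum of order $N^d$ disjoint smooth bumps in $\mathcal X$. Each bump has width of order $1/N$, height $c_1N^{-s}$ and integral zero. Changing one sign has Kullback–Leibler divergence $\lesssim c_1^2nN^{-2s-d}\le c_1^2$. For small $c_1$, the testing step below gives a lower bound of order $N^{-2s}$ over either class. We may therefore assume that $V(N)\ge nN^{-2s}$.

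*Frequencies.* Fix a large constant $b$. For frequencies that are $b$ apart,
$$\int\Big|\sum_\xi\gamma_\xi e^{i\xi\cdot x}\Big|^2dx\asymp\sum_\xi|\gamma_\xi|^2 \tag{A.5}$$
on each of the fixed boxes used below. This is Ingham's inequality. It follows by bounding the indicator of the box above and below by smooth weights, whose Gram matrices are diagonally dominant for large $b$.

Take a set $\Xi$ that attains at least half of $V(N)$. Delete its points with $|\xi|<b$, which contribute $O(1)$. Join $\xi$ and $\xi'$ when $|\xi-\xi'|<b$ or $|\xi+\xi'|<b$. This graph has bounded degree, so it can be colored with boundedly many colors. Keep the color class with the largest sum, and call it $\Xi$ again. The points of $\Xi\cup(-\Xi)\cup\{0\}$ are now $b$ apart, and
$$W:=\sum_{\xi\in\Xi}1/\psi(\xi)\gtrsim nN^{-2s}.$$

For each $\xi$ there is a function $\pi_\xi(z_1)$ with
$$E\big|e^{i\xi\cdot\Pi_0(z)}-e^{i\xi\cdot\pi_\xi(z_1)}\big|^2\lesssim\psi(\xi). \tag{A.6}$$
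If $z_1$ is absent, averaging over $\tilde z$ in (2.1) shows that some constant value of $\Pi_0$ works. Otherwise take $\pi_\xi=\pi_0$.

*Hypotheses.* Let $\alpha^2=c_1N^{-2s}$ for $\mathcal H_2$ and $\alpha^2=c_1N^{-2s}/\log N$ for $\mathcal H_\infty$, with $c_1$ small. Put $a_\xi^2=\alpha^2/(W\psi(\xi))$, so that $\sum a_\xi^2=\alpha^2$. For independent uniform signs $\sigma_\xi$, set
$$\lambda_\sigma(u)=\sum_\xi\sigma_\xi a_\xi\cos(\xi\cdot u),\qquad g_\sigma(x,z_1)=-\sum_\xi\sigma_\xi a_\xi\cos\big(\xi\cdot(x-\pi_\xi(z_1))\big).$$

A derivative of order $l\le s$ of $g_\sigma$ has the form $\sum\sigma_\xi a_\xi\mathrm{Re}(\gamma_\xi(z_1)e^{i\xi\cdot x})$ with $|\gamma_\xi|\lesssim N^l$. The same is true of $\lambda_\sigma$, with $u$ in place of $x$. By (A.5), the $H^s$ norms are $\lesssim N^s\alpha$.

Each such derivative has Lipschitz constant $\lesssim\alpha N^{l+1+p/2}$. Apply Hoeffding's inequality on a grid of mesh $N^{-1-p/2}$, as in the Salem–Zygmund bound. With probability approaching one, all derivatives of order $l\le s$ are uniformly $\lesssim N^l\alpha\sqrt{\log N}$.

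Hence $(g_\sigma,\lambda_\sigma)\in\mathcal H$ with probability approaching one. For $\mathcal H_2$, the Lipschitz bound on $\lambda_\sigma$ uses $s\ge2$.

*Testing.* By (A.6), changing $\sigma_\xi$ has Kullback–Leibler divergence
$$\lesssim na_\xi^2\psi(\xi)=n\alpha^2/W\lesssim c_1.$$
For small $c_1$, Pinsker's inequality implies that any estimator of $\sigma_\xi$ errs with probability at least $1/4$. This is Assouad's argument.

Let $\hat\sigma$ minimize $\|\tilde g-g_\sigma^\circ\|$, and put $X=\sum_\xi a_\xi^21(\hat\sigma_\xi\ne\sigma_\xi)$. Then $0\le X\le\alpha^2$ and $E[X]\ge\alpha^2/4$, so $\Pr(X\ge\alpha^2/8)\ge1/8$.

Applying (A.5) for each $z_1$, with the frequency zero included, gives
$$X\lesssim\|g_{\hat\sigma}^\circ-g_\sigma^\circ\|^2\le4\|\tilde g-g_\sigma^\circ\|^2.$$
Discarding the signs for which the pair is outside $\mathcal H$ costs probability $o(1)$. QED.

**Proof of Corollary 4.4:** The first claim combines Theorems 4.1 and 4.3. If $V(N)=O(N^d)$, take $N=n^{1/(2s+d)}$.

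Conversely, suppose that $\rho_n\lesssim n^{-2s/(2s+d)}$. A near minimizer $N_n$ then satisfies $N_n\gtrsim n^{1/(2s+d)}$ and $V(N_n)\lesssim n^{d/(2s+d)}$. Since $V$ is nondecreasing, $V(N)=O(N^d)$. QED.

**Proof of Theorem 5.1:** If the $\pi_j$ lie in a hyperplane, then $\psi$ vanishes at its normal vector. This always happens when $J\le p$. If $J=p+1$ and $B$ is nonsingular, then $\psi$ vanishes on $2\pi(B')^{-1}\mathbb Z^p$. In both cases Theorem 2.1 gives nonidentification.

Otherwise put $w=B'\xi/2\pi$, so that $\psi(\xi)\asymp\langle w\rangle^2+\langle Aw\rangle^2$. Let $k$ be an integer vector nearest to $w$. Then $\langle Ak\rangle\lesssim\langle w\rangle+\langle Aw\rangle$. If $k=0$ and $|\xi|\ge1/r$, then $\psi(\xi)\gtrsim1$.

Each $k$ corresponds to boundedly many points of a separated set $\Xi$. The points $2\pi(B')^{-1}k$ are themselves separated. Hence
$$W(cN)\lesssim V(N)\lesssim1+W(CN),\qquad W(N)=\sum_{0<|k|_\infty\le N}\langle Ak\rangle^{-2}.$$
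With $\mathcal N(t)=\#\{0<|k|_\infty\le N:\langle Ak\rangle\le t\}$, we have $W(N)=2\int_0^\infty t^{-3}\mathcal N(t)\,dt$. The range $t\ge1/2$ contributes order $N^p$. The counting estimates that follow are standard.

*Lower bound.* Divide the torus into cubes of side at most $t$, and take differences of the points $Ak$, $k\in\{0,\dots,\lfloor N\rfloor\}^p$, that fall in the fullest cube. This gives $\mathcal N(t)\gtrsim N^pt^m$ for $CN^{-p/m}\le t\le1/2$. Hence, for every $A$,
$$W(N)\gtrsim N^{2p}\ \ (m=1),\qquad N^p\log N\ \ (m=2),\qquad N^p\ \ (m\ge3). \tag{A.7}$$

*Upper bound.* Suppose that $\langle Ak\rangle\ge\epsilon$ for $0<|k|_\infty\le2N$. Then the points $Ak$, $|k|_\infty\le N$, are $\epsilon$-separated on the torus. So $\mathcal N(t)=0$ for $t<\epsilon$, and $\mathcal N(t)\lesssim(t/\epsilon)^m$ otherwise.

For badly approximable $A$ we may take $\epsilon=cN^{-p/m}$, which matches (A.7). For almost every $A$, the Borel–Cantelli lemma allows $\epsilon=c(N^p\log^2N)^{-1/m}$, which matches (A.7) up to a power of $\log N$.

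It remains to remove the logarithm when $m\ge3$. Put $\gamma=1/(2m+1)$. By the last bound, the range $t<N^{-\gamma}$ contributes $O(N^{p-\gamma}\log^2N)$ to $W(N)$.

For $N^{-\gamma}\le t\le1/2$, use the product Fejér kernel of order $q=\lfloor1/(2t)\rfloor$. It is nonnegative, it is $\gtrsim t^{-m}$ where $\langle\cdot\rangle\le t$, and its Fourier coefficients lie in $[0,1]$. Sum it over the points $Ak$ and evaluate the geometric series in $k_1$. With $a$ the first column of $A$, this gives
$$\mathcal N(t)\lesssim t^m\Big(N^p+N^{p-1}\sum_{0<|\ell|_\infty<q}\langle\ell\cdot a\rangle^{-1}\Big).$$
For almost every $a$, the Borel–Cantelli lemma gives $\langle\ell\cdot a\rangle\gtrsim|\ell|^{-m-1}$. The sum is then $\lesssim q^{2m+1}\le N$. Thus $\mathcal N(t)\lesssim N^pt^m$ on this range, and $W(N)\lesssim N^p$.

Substituting these orders of $V(N)$ into $\rho_n$ and applying Corollary 4.4 proves (a)–(c). QED.
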